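# Subspace Clustering via k-Factorization without Knowing the Number of Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

k-Factorization Subspace Clustering (k-FSC) fits a dictionary of $k$ blocks with group-sparse codes and treats each block as one cluster. This paper asks what the model computes when $k$ is not the number of clusters. We show that the block norms of a single code determine an estimate of the projector onto that point's subspace. For general Gaussian data, they estimate the soft-thresholded square root of that point's covariance. What limits $k$ from below is the nonnegative rank $r_+$ of these matrices, which can be logarithmic in the number of subspaces. On large datasets, every global minimizer with $k\ge r_+$ has squared Frobenius error $O(k)$ per point, independently of the dimension, and no estimator improves this order. For $n$ points on a fixed arrangement of subspaces of growing dimension $d$, the estimate is consistent if and only if $r_+\le k=o(\min\{d,n/d\})$. An out-of-sample extension clusters noisy data without knowing the number or the dimensions of the subspaces, with an error exponent of optimal order.

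## 1 Introduction

Subspace clustering groups data points that lie near a union of $K$ linear subspaces. Graph-based methods [2, 3, 4] compare pairs of points and can infer $K$ from the resulting graph, but they are expensive on large datasets. The K-subspaces method [5, 6] has linear cost per iteration, but it takes $K$ as an input.

Fan [1] introduced k-FSC, another method with linear cost per iteration. It factorizes the data into a dictionary with $k$ blocks and a code matrix, and penalizes the Euclidean norm of each block of each code. The experiments in [1] show that the *width* of the blocks can be greatly overestimated. The *number* of blocks, however, is always set to $K$, and both assignment rules in [1] identify a cluster with a block.

This leaves three questions. First, when $k>K$, the spare blocks can lower the objective by cutting up a cluster. Is the cluster then lost? Second, when $k<K$, must different subspaces be merged? Finally, what does the model estimate when every point has its own subspace?

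This paper answers all three without changing the model. We attach to each point a positive semidefinite (PSD) matrix computed from its code, which we call its *profile*. The paper makes four contributions.

**(1)** It proves an oracle inequality. Up to a constant factor and an explicit sampling error, the profiles form a best nonnegative rank-$k$ approximation of the points' unobserved projectors, or of their thresholded root covariances.

**(2)** It shows that on large datasets the sampling error is $O(k)$ per point, with no dimension factor and no logarithm. This order is optimal.

**(3)** It determines exactly the range of $k$ in which the profiles are consistent.

**(4)** It gives a clustering rule that needs neither $K$ nor the subspace dimensions. The subspaces may intersect or be nested, and any fixed level of Gaussian noise is allowed.

Section 2 defines the profile and states the oracle inequality. Section 3 gives the range of $k$, and Section 4 treats clustering and outliers. Section 5 compares the results with earlier work, Section 6 gives examples, and Section 7 concludes. The proofs are in the appendices.

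## 2 The Profile of a Data Point

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The positive part of a symmetric matrix $A$ is $A_+$. A parameter $\lambda\in(0,1)$ is fixed throughout. Unless stated otherwise, the constants $c_1,c_2$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on $\lambda$.

**Assumption 1.** The columns of $X\in\mathbb R^{m\times n}$ are independent, and $x_i=T_ig_i$ with deterministic $0\preceq T_i\preceq I$. The vector $g_i$ is either standard Gaussian, or uniform on the sphere of radius $\sqrt{\operatorname{rank}T_i}$ in the range of $T_i$.

Taking each $T_i$ to be one of $K$ orthogonal projectors $P_a$ gives the semi-random model of [3]. Taking $g_i$ Gaussian and

$$T_i=P_a+\sigma(I-P_a),\qquad 0\le\sigma<1, \tag{1}$$

gives a Gaussian point of the subspace plus isotropic noise of variance $\sigma^2$. After rescaling, (1) covers every signal-to-noise ratio.

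Let $\mathbb S_D$ be the set of dictionaries $D=[D^{(1)},\dots,D^{(k)}]$ with blocks $D^{(j)}\in\mathbb R^{m\times\hat d}$ and columns of norm at most one. The model solved by the algorithm of [1] is

$$\min_{D\in\mathbb S_D,\;C}\ \ \frac12\|X-DC\|_F^2+\lambda\sqrt{\hat d}\,\sum_{i=1}^n\sum_{j=1}^k\|C^{(j)}_{:i}\|. \tag{2}$$

The factor $\sqrt{\hat d}$ only reparametrizes the penalty. A penalty $\lambda_0$ on unit-norm points of $d$-dimensional subspaces corresponds to $\lambda=\lambda_0(d/\hat d)^{1/2}$. A feasible pair $(D,C)$ is *$\eta$-optimal* if its objective exceeds the minimum by at most $n\eta$.

The **profile** of the $i$-th point is

$$M_i=\frac1{\sqrt{\hat d}}\sum_{j=1}^k\|C^{(j)}_{:i}\|\;D^{(j)}D^{(j)\top}. \tag{3}$$

To explain this definition, put

$$\varphi(x,M)=x^\top(\lambda I+M)^{-1}x+\operatorname{tr}M .$$

Let $\mathcal M_k$ be the set of tuples $(M_1,\dots,M_n)$ that lie in one convex cone generated by $k$ PSD matrices of rank at most $\hat d$. The standard variational form of the group norm [7] gives the following.

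**Proposition 1.** *The minimum of (2) equals $\frac\lambda2\min_{\mathcal M_k}\sum_i\varphi(x_i,M_i)$. The profiles of any minimizer of (2) attain the latter minimum.*

So k-FSC chooses a cone, and each point chooses a matrix in that cone. The matrix that point $i$ prefers on average is its **target**

$$M_i^\ast=(T_i-\lambda I)_+ .$$

In model (1) with $\sigma\le\lambda$, the target is $(1-\lambda)P_a$. We measure errors by

$$B_i(M)=\mathbb E\,[\varphi(x_i,M)-\varphi(x_i,M_i^\ast)],\qquad \operatorname{dist}(M,M')=\big\|(\lambda I+M)^{1/2}-(\lambda I+M')^{1/2}\big\|_F ,$$

where $M$ is held fixed in the expectation. The distance between the targets $(1-\lambda)P_a$ and $(1-\lambda)P_b$ is $(1-\sqrt\lambda)\|P_a-P_b\|_F$.

**Proposition 2.** *For every $M\succeq0$, we have $B_i(M)\ge\operatorname{dist}^2(M,M_i^\ast)$.*

Define

$$\mathcal A_k=\inf_{\mathcal M_k}\frac1n\sum_iB_i(M_i),\qquad r_+=\min\{k:(M_1^\ast,\dots,M_n^\ast)\in\mathcal M_k\}.$$

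We call $r_+$ the *nonnegative rank* of the targets. Suppose that $\hat d\ge\max_i\operatorname{rank}M_i^\ast$. Then the rank restriction does not affect $r_+$, because a generator used by a target has its range inside the range of that target. In this case $r_+$ is at most the number of distinct targets, and for diagonal targets it is the usual nonnegative rank of the matrix of diagonals.

The main result is as follows.

**Theorem 1.** *Let $X$ satisfy Assumption 1 and let $t>0$. Put $w=\min\{\hat d,m\}$ and $L=\log(em/w)+\max\{0,\log(n/(kw))\}$. With probability at least $1-2e^{-t}$, the profiles of every $\eta$-optimal pair satisfy*

$$\mathcal A_k\ \le\ \frac1n\sum_{i=1}^nB_i(M_i)\ \lesssim\ R:=\mathcal A_k+\eta+k+\frac{kmwL+t}{n}. \tag{4}$$

*In particular, if $k\ge r_+$ and $n\ge mw\log(em)$, then with probability at least $1-2e^{-n}$ every global minimizer satisfies*

$$\frac1n\sum_{i=1}^n\operatorname{dist}^2(M_i,M_i^\ast)\lesssim k. \tag{5}$$

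A projector of rank $d$ has squared Frobenius norm $d$, so (5) is a relative squared error of $O(k/d)$. The theorem assumes nothing about angles, sparsity, cluster sizes or uniqueness of the factorization. The individual blocks need not be identifiable, and a code may use all of them. Only the combination (3) is determined.

## 3 The Admissible Range of k

We now show that both ends of the range suggested by Theorem 1 are necessary.

Consider $K$ subspaces of dimension $d\ge2$ in $\mathbb R^m$, with $m\le Kd$. Each carries $n/K$ points, uniform on its sphere of radius $\sqrt d$. Let $\hat d\ge d$. For any measurable choice of a global minimizer of (2), define

$$\mathcal E=\mathbb E\,\frac1{nd}\sum_{i=1}^n\|M_i-M_i^\ast\|_*,\qquad \rho=\min\Big\{1,\ \frac kd+\frac{kd}n\Big\}.$$

**Theorem 2.** *With constants depending only on $\lambda$ and $K$:*

*(a) If $k\ge r_+$, then $\mathcal E\lesssim\sqrt{\rho\log(e/\rho)}$.*

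*(b) If $k\ge2K$ and $\lambda<1/2$, then $\mathcal E\gtrsim\rho$.*

The two terms of $\rho$ correspond to two uses of a spare block. It can adapt to one coordinate of every point in a cluster, or it can memorize about $d/2$ points. The restriction $\lambda<1/2$ is met by the penalties $\lambda_0\le0.5$ used on real data in [1] whenever $\hat d>d$.

To let $d$ grow while the geometry stays fixed, take subspaces $V_1,\dots,V_K$ of equal dimension that span $\mathbb R^{m_0}$, and use the subspaces $V_a\otimes\mathbb R^r$. The value of $r_+$ does not depend on $r$.

**Corollary 1.** *Let $\lambda<1/2$, $r\to\infty$ and $n/d\to\infty$. Let $k$ and $\hat d\ge d$ depend arbitrarily on $r$. Then $\mathcal E\to0$ if and only if*

$$k\ge r_+\ \text{ for all large }r,\qquad\text{and}\qquad k=o\big(\min\{d,\,n/d\}\big).$$

## 4 Extensions

### 4.1 Clustering with an unknown number of clusters

Suppose that the $T_i$ take $K$ values, whose targets have pairwise distances at least $\Delta>0$. Let $n_{\min}$ be the size of the smallest class.

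Call a point *accurate* if its profile is at distance less than $\Delta/4$ from its target. Two accurate points belong to the same class exactly when their profiles are at distance less than $\Delta/2$. By (4), Proposition 2 and Markov's inequality, all but a fraction $O(R/\Delta^2)$ of the training points are accurate. This bound has no dependence on $K$.

For points that were not used to fit the dictionary, the failure probability is exponentially small. This leads to the following procedure, whose last step is the leader rule of [17].

> **Algorithm 1: Clustering by profiles**
>
> **Input:** training data $X$, a stream of $N$ further points, $k$, $\hat d$, $\lambda$, and a threshold $\tau$.
>
> 1. Compute an $\eta$-optimal pair $(D,C)$ of (2) on $X$.
> 2. For each further point, minimize its term of (2) with $D$ fixed, and form its profile by (3).
> 3. If a stored profile is at distance less than $\tau$, assign the point to that profile's cluster. Otherwise open a new cluster and store the profile.
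>
> **Output:** a partition of the $N$ points.

**Theorem 3.** *Condition on training data in the event of Theorem 1. Let the further points be drawn from the $K$ classes, independently of $X$ and $(D,C)$.*

*(a) For every $u>0$, the profile $M$ and the target $M^\ast$ of a further point satisfy*

$$\mathbb P\Big\{\operatorname{dist}^2(M,M^\ast)>c_1\Big(\frac{nR}{n_{\min}}+u\Big)\Big\}\le2e^{-u}.$$

*(b) If $c_2\,(nR/n_{\min}+\log N)\le\tau^2\le\Delta^2/4$, then Algorithm 1 returns the true partition with probability at least $1-2/N$.*

Consider model (1) with $0<\sigma\le\lambda$ and balanced classes, under the conditions of (5). Let $\Delta_P=\min_{a\ne b}\|P_a-P_b\|_F$. Once $\Delta_P^2$ exceeds a constant multiple of $kK$, a further point is inaccurate with probability $e^{-\Omega(\Delta_P^2)}$. Hence the subspaces may share all but $O(kK)$ of their directions, however large their dimensions are.

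For fixed $\sigma$ and $\lambda$, the order of this exponent is optimal. The symmetrized Kullback–Leibler divergence between classes $a$ and $b$ is $\frac12(1-\sigma^2)(\sigma^{-2}-1)\|P_a-P_b\|_F^2$. By the Bretagnolle–Huber inequality [18], every test between two laws has average error at least $\frac14e^{-\mathrm{KL}}$. So even a classifier that knows the subspaces confuses the closest pair with probability at least $\frac14e^{-O_\sigma(\Delta_P^2)}$.

On the event in (b), each further point costs one convex problem, one matrix square root and at most $K$ comparisons. Profiles from different dictionaries can be compared directly. A single dataset can therefore be clustered by splitting it in two and coding each half with the dictionary of the other.

### 4.2 Inexact solutions and outliers

When $k\ge r_+$, the proof of Theorem 1 uses only that the objective is at most $\frac\lambda2\sum_i\varphi(x_i,M_i^\ast)+n\eta$. The solver thus has to match the planted solution, but it need not use its spare blocks well.

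Suppose next that an adversary appends arbitrary columns $O$ to $X$. Giving these columns zero codes costs $\frac12\|O\|_F^2$. A minimizer for $[X,O]$ therefore restricts to an $\eta$-optimal pair for $X$ with $\eta=\|O\|_F^2/(2n)$, and Theorems 1 and 3 apply.

## 5 Connection with Previous Work

The theory in [1] concerns $k=K$, and its clustering guarantees concern the supports of the codes of noiseless data. That paper also notes an analogy with nonnegative matrix factorization (NMF), since both methods produce clusters directly. Theorem 1 gives a more literal connection: k-FSC approximately solves an NMF problem whose input, the list of targets, is never observed.

The closest recovery result that we know is Theorem 5 of Liu, Wang and Balzano [6], on global minimizers of K-subspaces with $K$ and $d$ given. Let $\mu$ be the largest normalized affinity and $\delta$ the noise level. For balanced classes, their bound on the misclassified fraction has order

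$$\Big(K\sqrt{m/d}\;\delta/(1-\mu^2)\Big)^{1/3},$$

provided that this quantity is small. For fixed $K,\mu,\delta$ and $m\asymp d$, the bound does not decrease with $d$ or $n$. In the same regime, take any fixed $k\ge K$ and let $n$ be at least a large multiple of $d$. Theorem 3 then gives an out-of-sample error of $e^{-\Omega(d)}$ at every fixed noise level, using only upper bounds on $K$, $d$ and the noise.

The guarantees for sparse and thresholding-based clustering in [3, 4] require the affinity to vanish as $n$ grows. Those for the K-subspaces iteration in [5] require affinity at most $1/2$, noiseless data and known $K$. Theorem 3 allows the affinity to tend to one. On the other hand, [3, 4, 5] analyze polynomial-time algorithms, whereas this paper, like [6], analyzes minimizers of a nonconvex objective.

Several ingredients are known. Reading group norms as kernel weights or variance parameters is standard [7, 8, 10], and $\varphi$ has the form of the SPICE covariance-fitting criterion [9]. In those works the dictionary is fixed. The matrix square root appears as the optimal kernel in multi-task feature learning [11]. Likelihood-based models with one covariance per sample, chosen from a learned cone, appear in [12, 13]. Uniform deviation bounds for the objective values of general matrix factorizations are given in [14]; they do not identify what an individual code estimates.

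The volume comparison in Lemma 3 is related to the shrinking argument of Blum and Kalai [15]. Logarithm-free rates are known for exp-concave empirical risk minimization with bounded losses [16]. Here the loss is unbounded and there is only one observation per profile, so we give a direct proof.

## 6 Examples

This section gives analytic examples; the paper reports no numerical experiments. In the first two, $n\ge mw\log(em)$, the pair $(D,C)$ is a global minimizer, and the conclusions hold with probability at least $1-2e^{-n}$.

**Exponentially many subspaces.** Split $\mathbb R^m$ into $k$ unknown orthogonal parts of dimension $b\le\hat d$. Let each point come from any of the $2^k-1$ nonzero sums of parts. Then $r_+\le k$ and $\Delta^2\gtrsim b$. With $k$ blocks, all but a fraction $O(k/b)$ of the points are accurate. This holds even if no two points share a subspace.

**A continuum of subspaces.** In $\mathbb R^{2d}$, let $x_i$ come from $\{(z\cos\omega_i,\,z\sin\omega_i):z\in\mathbb R^d\}$ with arbitrary angles $\omega_i$, and let $\hat d\ge d$. If $P_\omega$ is the projector for the angle $\omega$, then

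$$B_i\big((1-\lambda)P_\omega\big)=d(\lambda^{-1}-1)\sin^2(\omega-\omega_i).$$

Equally spaced generators give $\mathcal A_k\lesssim d/k^2$. Choosing $k\asymp d^{1/3}$ yields a mean squared error of $O(d^{1/3})$.

**The term $k$ cannot be improved.** Let $k\le m$ and let the $g_i$ be Gaussian. Let each $T_i$ be diagonal, with its first $k$ entries drawn independently and uniformly from $\{\lambda,1\}$ and the others zero. Then $r_+\le k$. Each of the $nk$ unknown entries is observed only through one Gaussian variable of variance $\lambda^2$ or $1$. The corresponding entry of $(\lambda I+M_i^\ast)^{1/2}$ therefore has a positive Bayes risk depending only on $\lambda$. Thus every estimator has worst-case mean squared distance $\gtrsim k$, for every $n$.

## 7 Conclusion

The blocks of k-FSC are best understood as generators of a cone of PSD matrices, and each code as an estimate of its own point's projector. The number of blocks has to reach the nonnegative rank of the projectors and stay well below $\min\{d,n/d\}$. It need not equal the number of clusters.

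The constants in our bounds deteriorate as $\lambda\to0$, and the two sides of Theorem 2 agree on the consistency threshold but not on the rate. The main remaining question is whether spare blocks help an iterative solver to reach the planted objective value.

## A Proof for Proposition 1

Fix $D\in\mathbb S_D$ and put $G_j=D^{(j)}D^{(j)\top}/\hat d$, so that $\operatorname{tr}G_j\le1$. For a point $x$ with code $\alpha$, let

$$J(x,\alpha)=\lambda^{-1}\|x-D\alpha\|^2+2\sqrt{\hat d}\sum_j\|\alpha^{(j)}\|.$$

The objective of (2) is $\frac\lambda2\sum_iJ(x_i,C_{:i})$. For $\nu\in\mathbb R_+^k$, write

$$M(\nu)=\sum_j\nu_jG_j,\qquad s(\nu)=\sum_j\nu_j(1-\operatorname{tr}G_j)\ge0 .$$

The profile of $\alpha$ is $M(\nu^\alpha)$, where $\nu_j^\alpha=\sqrt{\hat d}\,\|\alpha^{(j)}\|$.

**Lemma 1.** *For all $\alpha$ and $\nu$,*

$$J(x,\alpha)\ge\varphi(x,M(\nu^\alpha))+s(\nu^\alpha),\qquad \min_{\alpha'}J(x,\alpha')\le\varphi(x,M(\nu))+s(\nu).$$

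*Proof.* The ridge regression identity gives

$$\varphi(x,M(\nu))+s(\nu)=\min_\alpha\Big[\lambda^{-1}\|x-D\alpha\|^2+\sum_j\Big(\frac{\hat d\,\|\alpha^{(j)}\|^2}{\nu_j}+\nu_j\Big)\Big],$$

where $\nu_j=0$ forces $\alpha^{(j)}=0$ and the $j$-th summand is then zero. The $j$-th summand is at least $2\sqrt{\hat d}\,\|\alpha^{(j)}\|$, with equality when $\nu_j=\nu_j^\alpha$. Both claims follow. ∎

The profiles of any feasible pair belong to $\mathcal M_k$. By the first inequality, the objective of the pair is at least $\frac\lambda2\sum_i\varphi(x_i,M_i)$.

Conversely, take a tuple in $\mathcal M_k$ and normalize its generators $G_j$ to have trace one. Write $\hat dG_j=F_jF_j^\top$ with $F_j\in\mathbb R^{m\times\hat d}$. Every symmetric matrix is orthogonally similar to one with constant diagonal (Schur–Horn). Applying this to $F_j^\top F_j$, we can rotate $F_j$ on the right so that all its columns have norm one. These blocks form a dictionary in $\mathbb S_D$ with $s\equiv0$. The second inequality then provides codes with objective at most $\frac\lambda2\sum_i\varphi(x_i,M_i)$.

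The minimum of (2) exists by compactness in $D$ and coercivity in $C$. The two bounds prove the proposition. ∎

## B Proof for Proposition 2

We drop the index $i$ and put

$$H=\lambda I+M,\quad H_\ast=\lambda I+M^\ast,\quad A=M-M^\ast,\quad W=TH_\ast^{-1},\quad V=(I-W^2)^{1/2}.$$

The matrices $T,H_\ast,W,V$ commute. We have $H_\ast\preceq I$, $0\preceq W\preceq I$ and $VM^\ast=0$.

Let $f(M)=\varphi(x,M)-\varphi(x,M^\ast)$. Both $f$ and $B=\mathbb Ef$ are convex in $M$. By the resolvent identity, $f(M)=g^\top Qg+\operatorname{tr}A$, where

$$Q=T(H^{-1}-H_\ast^{-1})T=-WAH^{-1}T=-WAW+WAH^{-1}AW.$$

Hence

$$B(M)=\operatorname{tr}Q+\operatorname{tr}A=\operatorname{tr}(VMV)+\operatorname{tr}(WAH^{-1}AW). \tag{6}$$

Since $VA=VM$ and $MH^{-1}M\preceq M$, we have $\operatorname{tr}(VAH^{-1}AV)\le\operatorname{tr}(VMV)$. Using $V^2+W^2=I$, we obtain

$$\operatorname{tr}(AH^{-1}A)\le B(M)\le\operatorname{tr}(VMV)+\operatorname{tr}(AH^{-1}A). \tag{7}$$

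Let $(h_p,u_p)$ and $(h_q^\ast,v_q)$ be orthonormal eigensystems of $H$ and $H_\ast$. Then

$$\operatorname{tr}(AH^{-1}A)=\sum_{p,q}\langle u_p,v_q\rangle^2\frac{(h_p-h_q^\ast)^2}{h_p}\ge\sum_{p,q}\langle u_p,v_q\rangle^2\Big(\sqrt{h_p}-\sqrt{h^\ast_q}\Big)^2=\operatorname{dist}^2(M,M^\ast).\qquad∎$$

## C Proof for Theorem 1

We keep the notation of Appendix B and set $\theta=\lambda/4$ and $\kappa=\lambda/68$. The proof uses three lemmas.

**Lemma 2.** *Let $M,M'\succeq0$ and $\bar M=(M+M')/2$.*

*(a) For $0\le\beta\le\theta$, we have $\mathbb Ee^{-\beta f(M)}\le e^{-\beta B(M)/2}$ and $\mathbb Ee^{\beta f(M)}\le e^{3\beta B(M)/2}$.*

*(b) $\kappa B(M)\le\frac12\big(B(\bar M)+B(M')\big)$.*

*(c) $\operatorname{tr}M\le B(M)+2m$.*

*(d) If $M\preceq M'$, then $f(M)\ge f(M')-\operatorname{tr}(M'-M)$ and $B(M)\le B(M')+\lambda^{-2}\operatorname{tr}(M'-M)$.*

*Proof.* (a) The matrix $Q$ is a difference of two PSD matrices of norm at most $1/\lambda$, so $\|Q\|_2\le1/\lambda$. By (6),

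$$\|Q\|_F^2\le\|WAH^{-1/2}\|_F^2\,\|H^{-1/2}T\|_2^2\le B(M)/\lambda .$$

Recall that $-\log(1-u)-u\le u^2$ for $|u|\le\frac12$. For Gaussian $g$ and $|\beta|\le\theta$, this gives

$$\log\mathbb Ee^{\beta(f-B)}=-\tfrac12\log\det(I-2\beta Q)-\beta\operatorname{tr}Q\le2\beta^2\|Q\|_F^2\le|\beta|B/2 .$$

If $g$ is spherical, a standard Gaussian vector in the range of $T$ can be written as $\xi g$, with $\xi$ independent of $g$ and $\mathbb E\xi^2=1$. Jensen's inequality in $\xi^2$ shows that the same bound holds.

(b) The function $\psi(a)=a^2/(1+|a|)$ is even and convex, and $\psi(ba)\le b^2\psi(a)$ for $b\ge1$. The function $\Psi(A)=\operatorname{tr}\psi(A)$ on symmetric matrices inherits these properties. We claim that

$$\Psi(A)\le\operatorname{tr}(AH^{-1}A)\le4\Psi(A)/\lambda. \tag{8}$$

The lower bound follows from $H=H_\ast+A\preceq I+|A|$. For the upper bound, note that $AH^{-1}A\preceq A^2/\lambda$, and also

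$$AH^{-1}A=A-H_\ast+H_\ast H^{-1}H_\ast\preceq A+I/\lambda .$$

An eigenvector of $A$ with eigenvalue $a$ thus contributes at most $\min\{a^2/\lambda,\ |a|+1/\lambda\}\le4\psi(a)/\lambda$ to the trace. This proves (8).

Put $\bar A=\bar M-M^\ast$ and $A'=M'-M^\ast$. From $A=\frac12(4\bar A)+\frac12(-2A')$, together with (7) and (8), we get

$$\Psi(A)\le8\Psi(\bar A)+2\Psi(A')\le8B(\bar M)+2B(M').$$

Moreover, $\operatorname{tr}(VMV)\le2\operatorname{tr}(V\bar MV)\le2B(\bar M)$ by (6). Substituting into (7) and (8) gives $B(M)\le\frac{34}\lambda\big(B(\bar M)+B(M')\big)$.

(c) We have $\mathbb E\varphi(x,M)\ge\operatorname{tr}M$ and $\mathbb E\varphi(x,M^\ast)=\operatorname{tr}(TW)+\operatorname{tr}M^\ast\le2m$.

(d) Let $H'=\lambda I+M'$. Then $H^{-1}-H'^{-1}=H^{-1}(M'-M)H'^{-1}$ is PSD and has trace at most $\lambda^{-2}\operatorname{tr}(M'-M)$. Both claims follow, using $T^2\preceq I$. ∎

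The next lemma is the main step. It shows that optimizing over a fixed cone overfits a single observation by only $O(k)$.

**Lemma 3.** *Let $\mathcal K$ be a deterministic cone generated by $k$ PSD matrices of any rank, and let $\Gamma=\sup_{M\in\mathcal K}[\kappa B(M)-f(M)]$. Then $\mathbb Ee^{\theta\Gamma/4}\le8^k$.*

*Proof.* Add $M^\ast$ to the generators, which can only increase $\Gamma$. The cone now has dimension $p\le k+1$, and the case $p=0$ is trivial. All integrals below are over $\mathcal K$, with respect to Lebesgue measure on its span.

For $\beta>0$, put $Z(\beta)=\int e^{-\beta B}$. This is positive, and it is finite by Lemma 2(c). Since $B$ is convex and $B(M^\ast)=0$, the map $M\mapsto M^\ast+(M-M^\ast)/4$ divides $B$ by at least four. It also maps $\mathcal K$ into itself. Therefore

$$Z(\theta/4)\le4^pZ(\theta). \tag{9}$$

For $M,M'\in\mathcal K$, convexity gives $-f(M)\le-2f(\bar M)+f(M')$. Adding Lemma 2(b) and rearranging,

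$$\frac\theta4\big[\kappa B(M)-f(M)\big]-\theta B(M')\ \le\ \frac12\Big[\frac\theta4B(\bar M)-\theta f(\bar M)\Big]+\frac12\Big[\frac\theta2f(M')-\frac{7\theta}4B(M')\Big].$$

Exponentiate, integrate over $M'$, and apply the Cauchy–Schwarz inequality. The map $M'\mapsto\bar M$ sends $\mathcal K$ into itself and has Jacobian $2^{-p}$. Hence

$$e^{\theta[\kappa B(M)-f(M)]/4}\,Z(\theta)\le(2^pU_1U_2)^{1/2},\qquad U_1=\int e^{\theta B/4-\theta f},\quad U_2=\int e^{\theta f/2-7\theta B/4}.$$

The right side does not depend on $M$, so we may take the supremum on the left. By Lemma 2(a) and (9),

$$\mathbb EU_1\le Z(\theta/4)\le4^pZ(\theta),\qquad \mathbb EU_2\le Z(\theta).$$

A second application of Cauchy–Schwarz gives $\mathbb Ee^{\theta\Gamma/4}\le8^{p/2}\le8^k$. ∎

**Lemma 4.** *For $0<\varepsilon\le1$ there is a finite set $\mathcal N$ of PSD matrices, with $\log|\mathcal N|\lesssim mw\log(em/(w\varepsilon))$, that has the following property. For every PSD matrix $G$ of trace one and rank at most $w$, some $\tilde G\in\mathcal N$ satisfies $G\preceq\tilde G$ and $\operatorname{tr}\tilde G\le1+3\varepsilon$.*

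*Proof.* Let $\mathbb B_F$ and $\mathbb B_2$ be the Frobenius and spectral unit balls of $\mathbb R^{m\times w}$. A standard Gaussian matrix $Y$ satisfies $\mathbb E\|Y\|_2\le\sqrt m+\sqrt w$ [19] and $\mathbb E\|Y\|_F\ge\sqrt{mw}/2$. The direction of $Y$ is independent of $\|Y\|_F$, so a uniform point $F$ of $\mathbb B_F$ has $\mathbb E\|F\|_2\le4/\sqrt w$. By Markov's inequality,

$$\operatorname{vol}\mathbb B_F\le2\operatorname{vol}\big((8/\sqrt w)\,\mathbb B_2\big).$$

Take a maximal subset of $\mathbb B_F$ that is $\varepsilon/\sqrt m$-separated in the spectral norm. The open spectral balls of radius $\varepsilon/(2\sqrt m)$ around its points are disjoint and lie in $2\mathbb B_F$. The subset therefore has at most $2\big(32\sqrt{m/w}/\varepsilon\big)^{mw}$ points.

Write $G=FF^\top$ with $F\in\mathbb B_F$, and choose $\tilde F$ in the subset with $\|F-\tilde F\|_2\le\varepsilon/\sqrt m$. Then

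$$G\preceq(1+\varepsilon)\tilde F\tilde F^\top+(1+\varepsilon^{-1})(F-\tilde F)(F-\tilde F)^\top\preceq(1+\varepsilon)\tilde F\tilde F^\top+\frac{2\varepsilon}mI=:\tilde G.\qquad∎$$

We now prove the theorem. The lower bound in (4) holds because the profiles belong to $\mathcal M_k$.

*A uniform lower bound.* For a cone generated by $k$ elements of $\mathcal N$, the variables $\Gamma_1,\dots,\Gamma_n$ of Lemma 3 are independent. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ all such cones satisfy

$$\sum_i\Gamma_i\le\frac4\theta\big(nk\log8+k\log|\mathcal N|+t\big).$$

Take any tuple $(M_i)\in\mathcal M_k$, with generators $G_j$ of trace one. Replace each $G_j$ by $\tilde G_j$ and keep the coefficients. This gives matrices $\tilde M_i\succeq M_i$ with $\operatorname{tr}(\tilde M_i-M_i)\le3\varepsilon\operatorname{tr}M_i$. By Lemma 2(c) and (d),

$$\kappa B_i(M_i)-f_i(M_i)\le\Gamma_i+3\varepsilon(1+\kappa\lambda^{-2})\big(B_i(M_i)+2m\big).$$

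Choose $\varepsilon=\dfrac{\kappa\min\{1,kw/n\}}{6(1+\kappa\lambda^{-2})}$. Then $\log|\mathcal N|\lesssim mwL$ and $\varepsilon nm\le kmw$. Summing over $i$, we obtain, simultaneously for all tuples in $\mathcal M_k$,

$$\sum_if_i(M_i)\ge\frac\kappa2\sum_iB_i(M_i)-O(kn+kmwL+t). \tag{10}$$

*Comparison with a fixed tuple.* Fix a deterministic tuple $(M_i^\circ)\in\mathcal M_k$ with $\sum_iB_i(M_i^\circ)\le n(\mathcal A_k+1)$. By Lemma 2(a), with probability at least $1-e^{-t}$,

$$\sum_if_i(M_i^\circ)\le\tfrac32n(\mathcal A_k+1)+t/\theta .$$

Let $(D,C)$ be $\eta$-optimal, with profiles $M_i$. Let $s_i\ge0$ be the value of $s(\nu^\alpha)$ for $\alpha=C_{:i}$. Lemma 1 and Proposition 1 give

$$\sum_i\big(f_i(M_i)+s_i\big)\le\sum_if_i(M_i^\circ)+2n\eta/\lambda .$$

Combining these two inequalities with (10),

$$\frac1n\sum_i\big(B_i(M_i)+s_i\big)\lesssim R, \tag{11}$$

which proves (4).

Finally, if $n\ge mw\log(em)$, then $L\le2\log(em)+\log(n/(mw))$, so $mwL/n\le3$. Taking $t=n$ and using Proposition 2 gives (5). ∎

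## D Proof for Theorem 2

In this appendix, constants may also depend on $K$. By Proposition 1, each $M_i$ minimizes $\varphi(x_i,\cdot)$ over the learned cone.

**(a)** We have $\operatorname{tr}M_i\le\varphi(x_i,0)=d/\lambda$, so $\mathcal E\lesssim1$. This settles the case $\rho=1$.

Let $\rho<1$. Since $d\le w\le m\le Kd$ and $\mathcal A_k=0$, integrating the tail bound of Theorem 1 gives

$$\mathbb E\,\frac1n\sum_i\operatorname{dist}^2(M_i,M_i^\ast)\lesssim k+\frac{kd^2}n\log\frac{en}{kd}\lesssim d\rho\log(e/\rho).$$

With $E=H^{1/2}-H_\ast^{1/2}$, we have $M-M^\ast=EH_\ast^{1/2}+H_\ast^{1/2}E+E^2$. Thus $\|M-M^\ast\|_*\le2\sqrt m\,\|E\|_F+\|E\|_F^2$, and Jensen's inequality completes the proof.

**(b)** Every point has $\varphi(x_i,M_i^\ast)=(2-\lambda)d$. We first show that the minimizer improves on this value:

$$\mathbb E\sum_i\big[(2-\lambda)d-\varphi(x_i,M_i)\big]\gtrsim nd\rho. \tag{12}$$

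By Proposition 1, it suffices to construct a tuple in $\mathcal M_k$ with this improvement. Use $P_2,\dots,P_K$ as generators and give the points of those classes their targets. This leaves $q+1$ generators for the first class, where $q=k-K\ge k/2$. We use them in two ways.

*First construction.* Take orthonormal vectors $e_1,\dots,e_{q'}$ in the first subspace, where $q'=\min\{q,d\}$. Use the generators $e_le_l^\top$ and $P_1-\sum_le_le_l^\top$. To a point $x$ of the first class, assign

$$M=(1-\lambda)\Big(P_1-\sum_{l:\ \langle e_l,x\rangle^2\le\lambda/2}e_le_l^\top\Big).$$

Each removed direction lowers $\varphi$ by $(1-\lambda)(1-\langle e_l,x\rangle^2/\lambda)\ge(1-\lambda)/2$. The probability of removal is positive for each $d\ge2$ and has a positive Gaussian limit as $d\to\infty$, so it is bounded below. The expected total improvement is $\gtrsim n\min\{k,d\}$.

*Second construction.* Keep the generator $P_1$. Divide $\min\{n/K,\ q\lfloor d/2\rfloor\}$ points of the first class into at most $q$ groups of at most $\lfloor d/2\rfloor$ points each. For each group, use the projector $\Pi$ onto its span as a generator, and assign $(1-\lambda)\Pi$ to its points. The other points keep their targets. Each grouped point improves by at least $(1-\lambda)d/2$, so the total improvement is $\gtrsim d\min\{n,kd\}$.

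The better of the two constructions gives (12).

It remains to show that an improvement forces an error in the profile. Fix a point $x$ with profile $M$, and put

$$y=(\lambda I+M)^{-1}x,\qquad z=\|y\|/\sqrt d,\qquad \zeta=1-\lambda-\operatorname{tr}M/d .$$

The function $b\mapsto\varphi(x,bM)$ is minimized at $b=1$, so $y^\top My=\operatorname{tr}M$. Consequently,

$$\langle x,y\rangle=\lambda\|y\|^2+\operatorname{tr}M,\qquad\varphi(x,M)=\lambda\|y\|^2+2\operatorname{tr}M .$$

The inequality $\langle x,y\rangle\le dz$ now reads $\zeta\ge(1-z)\big(1-\lambda(1+z)\big)$. If $z\le1$, this gives $1-z^2\le2|\zeta|/(1-2\lambda)$, and the same bound is trivial if $z>1$. Therefore

$$(2-\lambda)d-\varphi(x,M)=d\big[\lambda(1-z^2)+2\zeta\big]\lesssim d|\zeta|=|\operatorname{tr}(M-M^\ast)|\le\|M-M^\ast\|_* .$$

Summing over the points and using (12) proves (b). ∎

## E Proof for Corollary 1

Let $P_a^0$ be the projector onto $V_a$. Let $\pi$ be $1/r$ times the partial trace over $\mathbb R^r$. This map is linear, preserves positive semidefiniteness, and sends $P_a^0\otimes I$ to $P_a^0$. It also satisfies $\|\pi(A)\|_*\le\|A\|_*/r$ for symmetric $A$, as one sees by splitting $A$ into its positive and negative parts. Applying $\pi$ to generators, or tensoring generators with $I$, shows that $r_+$ does not depend on $r$.

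Sufficiency is Theorem 2(a).

Suppose that $k$ is not $o(\min\{d,n/d\})$. Along a subsequence, $\rho$ is then bounded below and $k\to\infty$. Theorem 2(b) shows that $\mathcal E$ does not tend to zero.

Suppose finally that $k<r_+$ for infinitely many $r$. Consider the $K$-tuples of $m_0\times m_0$ matrices that lie in a cone with $r_+-1$ PSD generators. This set is closed, because generators of trace one range over a compact set and the coefficients are then bounded by the traces of the tuple. The set does not contain $\big((1-\lambda)P_a^0\big)_{a\le K}$. Its distance from that tuple, in the sum of nuclear norms, is therefore some $\gamma>0$ independent of $r$.

Divide the data into $n/K$ groups, each with one point from every class. Applying $\pi$ shows that each group contributes at least $\gamma r$ to $\sum_i\|M_i-M_i^\ast\|_*$. Hence $\mathcal E\ge\gamma/(K\dim V_1)$ for those values of $r$. ∎

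## F Proof for Theorem 3

**(a)** Let $x$ be the further point, and let $f$ and $B$ be its functions from Appendix B. By (11), its class contains a training point $i$ with

$$B(M_i)+s_i\lesssim nR/n_{\min}.$$

After conditioning, $M_i$, $s_i$ and the cone of $D$ are deterministic. The code of $x$ minimizes $J(x,\cdot)$, so the two inequalities of Lemma 1 give $f(M)\le f(M_i)+s_i$.

By Lemma 2(a) and Lemma 3, each of the inequalities

$$f(M_i)\le\tfrac32B(M_i)+u/\theta,\qquad \kappa B(M)\le f(M)+\tfrac4\theta(k\log8+u)$$

fails with probability at most $e^{-u}$. Since $k\le R$, together they give $B(M)\lesssim nR/n_{\min}+u$. Proposition 2 completes the proof.

**(b)** We may assume that $N\ge2$. Apply (a) with $u=2\log N$, take a union bound, and let $c_2=9c_1$. With probability at least $1-2/N$, all $N$ profiles are at distance less than $\tau/2$ from their targets. Profiles from the same class are then at distance less than $\tau$. Profiles from different classes are at distance greater than $\Delta-\tau\ge\tau$. By induction along the stream, Algorithm 1 opens exactly one cluster for each class that appears and assigns every point correctly. ∎
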